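# A local-time solver for Helmholtz and other sparse systems, with cost governed by the $\ell^1$ norm of the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-domain methods solve a discrete Helmholtz equation $HU=F$ by simulating a wave in an artificial time. All $N$ unknowns are advanced until the slowest mode has settled, which gives cost bounds of order $N\|H^{-1}\|_2$. We construct an explicit, deterministic scheme in which each part of the grid is advanced at a rate set by the local amplitude. It applies to every consistent linear system. Suppose $H$ has bounded entries and boundedly many nonzeros per row and column. After a linear-time pass over the data, a maximum-norm residual $\eta$ is then reached in $O(\|U\|_1/\eta)$ real-number operations, up to logarithms. This is sharp in the worst case. For nonsingular $H$, restarting gives a cost of $\|H^{-1}\|_{\ell^\infty\to\ell^1}$ per digit, again up to logarithms. We apply this to the seven-point scheme on a cube of side $n$, with a homogeneous background and damping layers of thickness comparable to $n$. At most frequencies, any inclusion of bounded contrast and diameter $O(n^{2/3})$ is handled in $\widetilde O(N^{4/3})$ operations per digit, however strongly it traps waves. The scheme also solves zero-sum games with $m$ nonzero payoffs in $[-1,1]$, at most $s$ per row and column, to accuracy $\epsilon$ in $\widetilde O(m+s^2/\epsilon)$ operations.

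## 1. Introduction

A discrete Helmholtz equation
$$HU=F\tag{1}$$
can be solved by switching on a source in a wave equation and waiting for the steady state. Exact controllability [7], WaveHoltz [4] and the time-domain preconditioner of Stolk [25] all build on this idea. They can be run with explicit time steps and little memory, but resonances slow them down.

We call $H$ *standard* if its entries, and the number of nonzeros in each row and column, are bounded by fixed constants. A finite-difference Helmholtz matrix is standard when the grid spacing is the unit of length and the number of points per wavelength is fixed. Let $N$ be the number of unknowns and put $\operatorname{gap}=1/\|H^{-1}\|_2$. For $\operatorname{Im}H=0$, the analysis in [25] gives a number of time steps proportional to $1/\operatorname{gap}$. The cost per digit of accuracy is then
$$O(N/\operatorname{gap}).\tag{2}$$
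Conjugate gradients on the normal equations has the same bound for every nonsingular standard matrix. For algorithms that see a general matrix only through matrix–vector products, the corresponding number of products is optimal in the worst case [11].

The bound (2) multiplies the size of the whole problem by the lifetime of its worst mode, even when that mode occupies a small zone. Krylov acceleration [25] and deflation [5] help with isolated modes, but they still advance all unknowns together.

Our starting point is the observation in [25] that the simulated time need not be physical. Only the steady state has to be right, and the speed of the computational wave can be changed from point to point. We let this speed *depend on the wave itself*. Computational time then runs fast where the amplitude is large, and nearly stands still elsewhere.

The main result, Theorem 3, holds for every consistent system (1). For standard $H$ it gives $\|H\widetilde U-F\|_\infty\le\eta$ at a cost of
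$$\widetilde O\big(\operatorname{nnz}(F)+\|U\|_1/\eta\big),\tag{3}$$
after a linear-time preprocessing of $H$. Here $U$ is any exact solution, $\operatorname{nnz}$ counts nonzeros, and $\widetilde O$ omits logarithms of the matrix size and of the bound itself. No symmetry, sign condition or spectral information is used. For nonsingular standard $H$, Theorem 4 replaces (2) by
$$\widetilde O\big(\|H^{-1}\|_{\infty\to1}\big),\qquad \|G\|_{\infty\to1}=\max_{\|f\|_\infty\le1}\|Gf\|_1 .\tag{4}$$
We always have $\|H^{-1}\|_{\infty\to1}\le N/\operatorname{gap}$. For a resonant zone in an open medium, we show that (4) turns the product (2) into a sum, in which $1/\operatorname{gap}$ multiplies only the volume of the zone.

The construction has three steps. First, (1) is written as the steady state of a lossless scattering process. This is the device of transmission-line models [16] and of splitting by reflections [19]. Secondly, the process is given a nonlinear mass, by means of a hyperbolic potential known from mirror descent [13, 20]. Thirdly, it is integrated with individual, event-driven time steps, in the manner of quantized-state methods [17]. The new point is that a single energy then gives stability, bounds the residual, and counts the operations.

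A bound of the form (3) is known for PageRank systems, where the push method [3] obtains it from positivity. For general standard square matrices, the closest results we know come from matrix games and $\ell^\infty$ regression. Apart from reading the data, and up to logarithms, they cost

- $(\|U\|_1/\eta)^2$ by sampling [9, 14];
- $\sqrt N\,\|U\|_1/\eta$ by variance reduction [9];
- $N\|U\|_\infty/\eta$ by area convexity [23].

Nearest in spirit is the randomized method of Sidford and Tian [24], whose coordinate sampling adapts to the iterate. Its bound is at least of order $\sqrt N\,\|U\|_2/\eta$. Each of these expressions is at least $\|U\|_1/\eta$ when $\eta\le\|U\|_1$, and can exceed it by a power of $N$. Unequal update rates also occur in local time stepping [12], coordinate methods [2, 21] and quantum transducers [6]. There the rates are prescribed rather than generated by the solution.

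The paper is organized as follows. Section 2 defines the method. Section 3 estimates the quantity (4) for Helmholtz matrices. Section 4 proves stability and the cost bounds. Section 5 extends the scheme to inequalities and games. After some concluding remarks, an appendix proves the lattice estimate used in section 3.

## 2. Method

Let $H=(h_{ij})$ be a complex $M\times N$ matrix without zero rows or columns. Its nonzero positions $e=(i,j)$ are called *edges*. They form a set $E$ of size $m$, and $m_j$ of them lie in column $j$. We write
$$\rho_i=\sum_j|h_{ij}|,\qquad \beta_i=\sum_j|h_{ij}|^2,$$
and measure solutions and residuals by
$$\|U\|_E=\sum_j m_j|U_j|,\qquad \|R\|_\rho=\max_i|R_i|/\rho_i .$$
Arithmetic operations, comparisons, square roots and exponentials of real numbers have unit cost. The imaginary unit is $\mathrm i$.

### 2.1. Wave variables

Each edge carries a pair $w_e=(a_e,b_e)\in\mathbb C^2$. One may think of $a_e$ as a wave travelling to the row and of $b_e$ as a wave travelling to the column. For these variables $|\cdot|$ and $\|\cdot\|$ denote the Euclidean norms on one edge and on all edges, and $\langle\cdot,\cdot\rangle$ is the real Euclidean inner product. Define
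$$u_j=\frac1{m_j}\sum_{i:(i,j)\in E}b_{ij},\qquad y_i=\frac1{\beta_i}\Big(F_i-\sum_{j:(i,j)\in E}h_{ij}a_{ij}\Big),\tag{5}$$
and, for $e=(i,j)$,
$$r_e(w)=(r_e',r_e'')=2\,\big(u_j,\ \overline{h_{ij}}\,y_i\big)+(-a_e-b_e,\ a_e-b_e).\tag{6}$$
The last pair in (6) has length $\sqrt2\,|w_e|$.

**Proposition 1.** *For every $w$,*
$$(F-Hu)_i=\tfrac12\sum_jh_{ij}\,(r''_{ij}-r'_{ij}).\tag{7}$$
*If $HU=F$ and $w^*_{ij}=(U_j,U_j)$, then also*
$$\langle w-w^*,r(w)\rangle\le-\tfrac12\|r(w)\|^2 .\tag{8}$$

*Proof.* By (6), $\frac12(r''_{ij}-r'_{ij})=\overline{h_{ij}}y_i+a_{ij}-u_j$. Multiplying by $h_{ij}$ and summing over $j$ gives (7).

Let $\mathcal C\subset\mathbb C^E$ consist of the vectors that are constant on each column. Let $\mathcal R$ consist of the vectors $z$ with $\sum_jh_{ij}z_{ij}=F_i$ for all $i$. The nearest-point projections onto these sets are
$$(P_{\mathcal C}b)_{ij}=u_j,\qquad (P_{\mathcal R}a)_{ij}=a_{ij}+\overline{h_{ij}}y_i .$$
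Therefore
$$w+r(w)=(2P_{\mathcal C}b-b,\ 2P_{\mathcal R}a-a).$$
This map consists of two reflections and an interchange, so it does not increase distances. It fixes $w^*$. Hence $\|w-w^*+r(w)\|^2\le\|w-w^*\|^2$, which is (8). ∎

### 2.2. The semi-discrete system and its local time steps

For a parameter $\mu>0$, define on $\mathbb C^2=\mathbb R^4$
$$\psi(q)=\mu(\cosh|q|-1),\qquad \nabla\psi(q)=\mu\frac{\sinh|q|}{|q|}\,q .$$
The semi-discrete system is
$$\frac{dq_e}{dt}=r_e(w),\qquad w_e=\nabla\psi(q_e),\qquad q_e(0)=0 .\tag{9}$$
The Hessian of $\psi$ acts as an inverse mass. Its eigenvalues are $\mu\cosh|q|$ and $\mu\sinh|q|/|q|$, so its norm is $\mu\cosh|q_e|=(\mu^2+|w_e|^2)^{1/2}$. The local CFL condition thus asks for a time step of about $1/|w_e|$.

To discretize (9) we keep the first equation exactly, and impose the second only at certain times, which differ from edge to edge.

**Definition 1.** Let $\eta>0$ and $L\ge1$, and put
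$$T=2L/\eta,\qquad \mu=1/(36T).$$
A *run* generates a piecewise constant function $w(t)$ and the continuous functions
$$q_e(t)=\int_0^tr_e(w(\tau))\,d\tau .$$
Let $t_e$ be the time of the latest update of edge $e$, initially $0$. Until its next update the edge holds the values
$$p_e=q_e(t_e),\qquad w_e=\nabla\psi(p_e),\qquad \nu_e=\mu\cosh|p_e| .$$
The edge $e=(i,j)$ is *updated* at the first time $t<T$ at which one of its three clocks
$$\nu_e\,(t-t_e),\qquad \int_{t_e}^t|u_j|\,d\tau,\qquad |h_{ij}|\int_{t_e}^t|y_i|\,d\tau\tag{10}$$
reaches $1/6$. If $|q_e(t)|>L$ at an update, the run is *abandoned*. A run that reaches time $T$ is *complete*, and its output is
$$\widetilde U=\frac1T\int_0^Tu(t)\,dt .$$

The first clock is the local CFL condition. The other two activate a quiet edge when a wave arrives. Simultaneous updates are processed in any order, since an update changes neither $q$ nor the clock readings of other edges. Theorem 2 will show that update times do not accumulate when (1) is consistent.

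### 2.3. The approximate solution operator

A suitable $L$ is found by doubling, as in Table 1. We denote the output by $S_\eta(F)$.

```
LocalTimeSolver(F, η)
1  for L = 1, 2, 4, ...
2      T = 2L/η,  μ = 1/(36T);  all t_e, p_e, w_e are zero
3      while an edge e = (i,j) is due at a time t < T (earliest first)
4          if |q_e(t)| > L, abandon the run and go to the next L
5          t_e = t,  p_e = q_e(t),  w_e = ∇ψ(p_e)
6          correct u_j and y_i
7      return the mean of u over [0,T]
```
*Table 1. Computation of $S_\eta(F)$.*

For high accuracy the method is restarted on the residual. Starting from $U^{(0)}=0$, and as long as the residual is nonzero, we set
$$R^{(k)}=F-HU^{(k)},\qquad \eta_k=\tfrac12\|R^{(k)}\|_\rho,\qquad U^{(k+1)}=U^{(k)}+S_{\eta_k}(R^{(k)}).\tag{11}$$

### 2.4. Implementation

An update changes $r_e$ along a whole row and column. These edges need not be visited.

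**Proposition 2.** *After $O(m)$ operations that depend only on $H$, a run with $K$ updates takes $O\big((1+\operatorname{nnz}(F)+K)\log(2m)\big)$ operations and $O(m)$ storage. This includes writing the nonzero entries of the output and restoring the initial state.*

*Proof.* Each column and each row stores its sum in (5). A column also stores $\int_0^tu_j$ and $\Theta_j(t)=\int_0^t|u_j|$. A row stores $\int_0^ty_i$ and $\Theta'_i(t)=\int_0^t|y_i|$. These functions are piecewise linear, and only the current piece is kept. Each edge stores their readings at time $t_e$. By (6), $q_e(t)$ can then be evaluated in $O(1)$ operations.

Column $j$ keeps its edges in a heap with keys $\Theta_j(t_e)+1/6$. Row $i$ keeps its edges in a heap with keys $\Theta'_i(t_e)+1/(6|h_{ij}|)$. These keys are unaffected by changes of $u_j$ and $y_i$. Their initial values depend only on $H$, so the heaps and the numbers $\beta_i$ can be prepared in $O(m)$ operations.

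A global heap contains, for each row and column, the time at which its smallest key is reached at the present slope, if that time is finite. It also contains $t_e+1/(6\nu_e)$ for each edge that has been updated. For the other edges this time is $6T$ and can be ignored. Initially the global heap contains only the rows with $F_i\ne0$.

An update changes the data of one edge, one row and one column, and at most five heap keys. It therefore costs $O(\log(2m))$. The output vanishes in columns without an updated edge. A list of the modified edges, rows and columns allows the output to be written, and the state to be reset, within the stated cost. ∎

## 3. Examples

For nonsingular $H$, the cost of one step of (11) will be $\widetilde O(\Gamma(H))$, where
$$\Gamma(H)=\max_{\|R\|_\rho\le1}\|H^{-1}R\|_E .\tag{12}$$
Taking $R=H\mathbf 1$ shows that $\Gamma(H)\ge m$. If each column has at most $s$ nonzeros, then for every $1\le p\le\infty$
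$$\Gamma(H)\le s\|H\|_\infty\|H^{-1}\|_{\infty\to1}\le s\|H\|_\infty\,N\|H^{-1}\|_p .\tag{13}$$
For standard matrices it thus suffices to estimate $\|H^{-1}\|_{\infty\to1}$.

### 3.1. General media

The first estimate below covers the matrices with diagonal damping treated in [25]. The second concerns the undamped case. Neither requires any regularity of the medium.

**Proposition 3.** *Let $H_0$ be a Hermitian $N\times N$ matrix.*

*(i) If $H=H_0+\mathrm i\operatorname{diag}(\sigma_j)$ is nonsingular and $\sigma_j\ge0$, then*
$$\|H^{-1}\|_{\infty\to1}\le2\sum_{j}\frac1{\sigma_j+\operatorname{gap}} .$$

*(ii) Let $\phi_1,\dots,\phi_N$ be an orthonormal eigenbasis of $H_0$ and let $0<\gamma<1$. For all $\lambda$ in a given interval of length one, outside a set of measure at most $\gamma$,*
$$\|(H_0-\lambda)^{-1}\|_{\infty\to1}\le\frac4\gamma\log\frac{4N}\gamma\ \sum_k\|\phi_k\|_1^2 .$$

*Proof.* (i) Put $\Sigma=\operatorname{diag}(\sigma_j)$, $G=H^{-1}$ and $g=\operatorname{gap}$. For $v=Gf$ or $v=G^*f$, taking imaginary parts gives $\|\Sigma^{1/2}v\|_2^2\le|v^*f|$. Hence each of the matrices
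$$\Sigma^{1/2}G\Sigma^{1/2},\qquad g^{1/2}\Sigma^{1/2}G,\qquad g^{1/2}G\Sigma^{1/2},\qquad gG$$
has norm at most one. They are the blocks of $ZGZ^*$, where $Z$ is obtained by stacking $\Sigma^{1/2}$ on $g^{1/2}I$. Since $Z^*Z=\Sigma+g$, it follows that $\|(\Sigma+g)^{1/2}G(\Sigma+g)^{1/2}\|_2\le2$. Thus $|z^*Gf|\le2\operatorname{tr}(\Sigma+g)^{-1}$ whenever $\|z\|_\infty,\|f\|_\infty\le1$.

(ii) If $\lambda_k$ are the eigenvalues, the norm is at most $\sum_k\|\phi_k\|_1^2/|\lambda_k-\lambda|$. Remove the points within distance $\gamma/(4N)$ of an eigenvalue, a set of measure at most $\gamma/2$. On the rest of the interval each $|\lambda_k-\lambda|^{-1}$ has integral at most $2\log(4N/\gamma)$. Markov's inequality gives the bound outside a further set of measure $\gamma/2$. ∎

The number $\|\phi_k\|_1^2$ lies between $1$ and $N$ and measures the volume occupied by the mode. If these volumes are polylogarithmic on average and $H_0-\lambda$ is standard, the method runs in nearly linear time for most $\lambda$. It does not need to know where the modes are.

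### 3.2. A resonant zone in an open medium

The hardest two-dimensional example in [25] is a low-velocity zone in a homogeneous background, surrounded by damping layers. We consider this geometry for second order differences, with an arbitrary medium inside the zone.

Let $\Omega=\{-n,\dots,n\}^d$ and $N=|\Omega|$. Let $\Delta$ be the $(2d+1)$-point Laplacian with unit spacing and Dirichlet conditions, and set
$$H=-\Delta-\frac{\omega^2}{c(x)^2}+\mathrm i\sigma(x).$$
For integers $1\le\ell,\delta\le n$ and positive constants $c_0,c_1,\sigma_0,\sigma_1$, we assume the following.

- The number $\omega^2$ lies in a fixed compact interval $J\subset(0,4)$, and $c,\sigma$ do not depend on it.
- The wave speed satisfies $c_0\le c\le c_1$ everywhere, and $c(x)=1$ for $|x|>\ell$.
- The damping satisfies $0\le\sigma\le\sigma_1/\delta$ everywhere, and $\sigma\ge\sigma_0/\delta$ in the layer $|x|_\infty>n-\delta$.

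**Proposition 4.** *Under these assumptions $H$ is nonsingular, and*
$$\Gamma(H)\le C\Big(\frac{Nn^2}{\delta}+\frac{\ell^d}{\operatorname{gap}}\Big).\tag{14}$$
*For every $\gamma>0$, and all $\omega^2\in J$ outside a set of measure at most $\gamma$,*
$$\Gamma(H)\le C\Big(\frac{Nn^2}{\delta}+\frac{\ell^{2d}}{\gamma}\Big).\tag{15}$$
*The constant depends only on $d,J,c_0,c_1,\sigma_0,\sigma_1$.*

The proof is in Appendix A. When $\delta$ is comparable to $n$, the first term is of order $Nn$. This is the cost of letting a wave cross the grid once with a global time step. In three dimensions, (15) then gives $\Gamma(H)=O(N^{4/3}/\gamma)$ for $\gamma\le 1$ and every zone with $\ell=O(n^{2/3})$.

## 4. Analysis

Throughout this section $U$ is any solution of (1), and
$$W=\|U\|_E/\eta .$$
The algorithm does not know $W$.

### 4.1. Stability

**Theorem 1.** *Let $t$ be a time that a run reaches after finitely many updates. Then for every edge*
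$$|q_e(t)-p_e(t)|\le1,\qquad |q_e(t)|\le2L .\tag{16}$$
*Moreover, with $\mathcal E=3L\|U\|_E$,*
$$\sum_e\psi(q_e(t))+\frac14\int_0^t\|r\|^2\,d\tau\le\mathcal E .\tag{17}$$
*The bounds (16) hold even if (1) has no solution.*

*Proof.* By (6) and $|w_e|\le\nu_e$,
$$|r_e|\le2|u_j|+2|h_{ij}y_i|+\sqrt2\,\nu_e .$$
The clocks (10) never exceed $1/6$, so $|q_e-p_e|\le(4+\sqrt2)/6<1$. All held values satisfy $|p_e|\le L$, since otherwise the run would have been abandoned. This proves (16).

Consider an interval $[t_0,t_1]$ that starts at $0$ or at an update of $e$, and has no update of $e$ in its interior. On it, $w_e=\nabla\psi(q_e(t_0))$. Along the segment from $q_e(t_0)$ to $q_e(t_1)$, the Hessian of $\psi$ has norm at most $\mu\cosh(|p_e|+1)\le3\nu_e$. Taylor's formula and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\psi(q_e(t_1))-\psi(q_e(t_0))
&\le\int_{t_0}^{t_1}\langle w_e,r_e\rangle\,d\tau+\frac32\nu_e\Big|\int_{t_0}^{t_1}r_e\,d\tau\Big|^2\\
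&\le\int_{t_0}^{t_1}\Big(\langle w_e,r_e\rangle+\frac14|r_e|^2\Big)d\tau ,
\end{aligned}
$$
where we used $\nu_e(t_1-t_0)\le1/6$.

For each edge, such intervals partition $[0,t]$. The right-hand side is a time integral, so we can sum over intervals and edges even though the partitions differ. By (8),
$$\sum_e\psi(q_e(t))\le\int_0^t\Big(\langle w,r\rangle+\frac14\|r\|^2\Big)d\tau\le\langle w^*,q(t)\rangle-\frac14\int_0^t\|r\|^2d\tau .$$
Finally $\sum_e|w_e^*|=\sqrt2\,\|U\|_E$, so (16) gives $\langle w^*,q(t)\rangle\le2\sqrt2\,L\|U\|_E\le\mathcal E$. ∎

### 4.2. The number of updates

The potential was chosen so that the norm of its Hessian is $\psi+\mu$. The update rate that stability requires on an edge is therefore comparable to the energy on that edge, plus $\mu$.

**Theorem 2.** *A run makes at most $1296\,L^2W$ updates. It is complete if*
$$\cosh L-1\ge216\,L^2W .\tag{18}$$
*The output of any complete run satisfies $\|F-H\widetilde U\|_\rho\le\eta$.*

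*Proof.* Consider the first $K$ updates, and let $t\le T$ be the time of the last of them. Let $E'$ be the set of edges involved, so that $|E'|\le K$. By (6),
$$\max\big(|u_j|,|h_{ij}y_i|\big)\le\tfrac12\big(|r_e|+\sqrt2|w_e|\big).$$
Each clock in (10) therefore runs at a rate of at most $\nu_e+\frac12|r_e|$. Every update ends an interval on which one clock of that edge has advanced by $1/6$. Hence
$$\frac K6\le\sum_{e\in E'}\int_0^t\Big(\nu_e+\frac12|r_e|\Big)d\tau .\tag{19}$$

By (16), $\nu_e\le3\mu\cosh|q_e|=3\psi(q_e)+3\mu$. Together with (17) this gives
$$\sum_{e\in E'}\int_0^t\nu_e\,d\tau\le3T\mathcal E+3\mu TK=3T\mathcal E+\frac K{12}.$$
By the Cauchy–Schwarz inequality and the dissipation term in (17),
$$\frac12\sum_{e\in E'}\int_0^t|r_e|\,d\tau\le\frac12\sqrt{KT}\,\sqrt{4\mathcal E}\le\frac K{24}+6T\mathcal E .$$
Inserting both estimates in (19) yields $K\le216\,T\mathcal E$. Since $T\mathcal E=6L^2W$, this is the first claim. In particular the run ends after finitely many updates.

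If the run is abandoned, then $|q_e|>L$ for some edge at that time. By (17),
$$\cosh L-1<\mathcal E/\mu=36\,T\mathcal E=216\,L^2W,$$
so (18) fails.

For a complete run we average (7) over $[0,T]$. The mean of $r_e$ is $q_e(T)/T$. Using (16),
$$|(F-H\widetilde U)_i|\le\frac{\rho_i}{\sqrt2\,T}\max_e|q_e(T)|\le\frac{2L}{T}\rho_i=\eta\rho_i .\qquad∎$$

### 4.3. Cost of the solver

**Theorem 3.** *Let $H$ be any complex matrix with $m$ nonzeros and no zero row or column. Let $HU=F\neq0$, $\eta>0$ and $W=\|U\|_E/\eta$. Then*
$$\|F-HS_\eta(F)\|_\rho\le\eta .$$
*After $O(m)$ operations that depend only on $H$, the vector $S_\eta(F)$ is computed with $O(m)$ storage in*
$$O\Big(\big(\operatorname{nnz}(F)+W\big)\log^2(2+W)\,\log(2m)\Big)$$
*operations. The implied constants are absolute.*

*Proof.* Let $L_*$ be the first number in $1,2,4,\dots$ that satisfies (18). Then $L_*=O(\log(2+W))$. By Theorem 2 the algorithm stops with some $L\le L_*$, and its output has the required residual. There are at most $L_*$ runs, with $O(L_*^2W)$ updates in total. Proposition 2 gives the cost. ∎

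For standard $H$ the numbers $m_j$ and $\rho_i$ are bounded, which gives (3).

**Theorem 4.** *Let $H$ be any nonsingular complex matrix, $\Gamma=\Gamma(H)$ and $0<\epsilon\le\frac12$. With $O(m)$ storage and*
$$O\big(\Gamma\log^3(2\Gamma)\,\log(1/\epsilon)\big)$$
*operations, the iteration (11) produces a vector $\widetilde U$ such that*
$$\|F-H\widetilde U\|_\rho\le\epsilon\|F\|_\rho,\qquad \|\widetilde U-U\|_1\le\epsilon\,\Gamma\,\|U\|_\infty .$$

*Proof.* In step $k$ we apply Theorem 3 with
$$W=\|H^{-1}R^{(k)}\|_E/\eta_k\le2\Gamma .$$
It gives $\|R^{(k+1)}\|_\rho\le\frac12\|R^{(k)}\|_\rho$. Since $N\le m\le\Gamma$, the step costs $O(\Gamma\log^3(2\Gamma))$, including the evaluation of the residual. We take $\lceil\log_2(1/\epsilon)\rceil$ steps. The error bound follows from (12) and $\|F\|_\rho\le\|U\|_\infty$. ∎

By (13), this gives (4) for standard matrices.

### 4.4. Discussion

*Sharpness of Theorem 3.* Index the unknowns by a complete binary tree of depth $k$, and consider the equations
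$$U_{\rm root}=1,\qquad U_v-\tfrac34U_{{\rm parent}(v)}=0 .$$
This is a standard system with a point source, and $\|U\|_E\le9(3/2)^k$. Since $\rho_i\le7/4$, any vector with residual at most $\eta$ in $\|\cdot\|_\rho$ differs from $U$ by at most $7\eta$ in each entry. For $\eta=\frac18(3/4)^k$ all its entries are therefore nonzero. There are at least $2^k\ge W/72$ of them, so writing the answer already takes $\Omega(W)$ operations.

*Rescaling with a global step.* The diagonal rescaling mentioned in [25, section 3.1] can be optimized; see [15] for the positive definite case. For positive diagonal $D$, however,
$$\|DHD\|_2\ge\|D\|_2^2\min_j|h_{jj}|,\qquad \|(DHD)^{-1}\|_2\ge\|D\|_2^{-2}\|H^{-1}\|_2 .$$
If $H$ is standard and its diagonal is bounded away from zero, no such rescaling lowers the condition number by more than a constant factor. It cannot produce the gain in (4).

*Fixed local steps.* Suppose $DHD$ has gap at least one. Then a computational time of order one is appropriate, and a local CFL condition asks for at least about $D_{jj}^2$ steps at unknown $j$. This suggests the following benchmark for the best fixed choice of local steps:
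$$\mathcal T(H)=\inf\{\operatorname{tr}D^2:\ D\text{ positive diagonal},\ \|(DHD)^{-1}\|_2\le1\}.$$
With $K_G$ the complex Grothendieck constant,
$$\|H^{-1}\|_{\infty\to1}\le\mathcal T(H)\le2K_G\|H^{-1}\|_{\infty\to1}.$$
The first inequality follows from $|z^*H^{-1}f|\le\|Dz\|_2\|Df\|_2$. For the second, Grothendieck's factorization theorem [22] provides probability vectors $\pi,\pi'$ such that, for all $z$ and $f$,
$$|z^*H^{-1}f|\le K_G\|H^{-1}\|_{\infty\to1}\Big(\sum_j\pi_j|z_j|^2\Big)^{1/2}\Big(\sum_j\pi'_j|f_j|^2\Big)^{1/2}.$$
We take $D_{jj}^2=K_G\|H^{-1}\|_{\infty\to1}(\pi_j+\pi_j')$, which is positive because $H^{-1}$ has no zero row. For standard matrices, Theorem 4 thus meets this benchmark up to logarithms, without computing $D$. The benchmark is not a lower bound for arbitrary algorithms.

## 5. Scheme for systems of inequalities

The analysis used only that the two reflections do not increase distances. This remains true for reflections in convex sets.

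Let $X_j,Y_i\subset\mathbb C$ be nonempty closed convex sets with $0\in X_j$. Assume that their nearest-point projections cost $O(1)$ operations, as is the case for discs and real intervals. We replace (5) by
$$u_j=P_{X_j}\Big(\frac1{m_j}\sum_ib_{ij}\Big),\qquad y_i=\frac{P_{Y_i}(z_i)-z_i}{\beta_i},\qquad z_i=\sum_jh_{ij}a_{ij}.$$

**Theorem 5.** *The output of any complete run of the modified scheme satisfies*
$$\widetilde U_j\in X_j,\qquad \operatorname{dist}\big((H\widetilde U)_i,Y_i\big)\le\eta\rho_i .$$
*If there is a vector $U$ with $U_j\in X_j$ and $(HU)_i\in Y_i$ for all $i,j$, then the cost bounds of Theorems 2 and 3 hold, with $\operatorname{nnz}(F)$ replaced by $1+\#\{i:0\notin Y_i\}$.*

*Proof.* In the proof of Proposition 1, let $\mathcal C$ consist of the vectors that are constant on each column $j$, with value in $X_j$. Let $\mathcal R$ consist of the vectors whose weighted row sums lie in the sets $Y_i$. The formulas for $P_{\mathcal C}$ and $P_{\mathcal R}$ hold with the new $u_j,y_i$. Reflections in closed convex sets do not increase distances, so (8) holds for any feasible $U$.

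Identity (7) holds with $F_i$ replaced by $P_{Y_i}(z_i)$. By convexity, the time averages of $u_j$ and $P_{Y_i}(z_i)$ lie in $X_j$ and $Y_i$. The first claim then follows from (16), which does not need feasibility.

Initially $u=0$, and $y_i\ne0$ only if $0\notin Y_i$. The proofs of Proposition 2 and Theorems 1–3 otherwise apply unchanged. ∎

As a first consequence, take $X_j=\mathbb C$ and let $Y_i$ be the disc of radius $\eta\rho_i$ about $F_i$. An exact solution of (1) remains feasible when its entries of modulus at most $\eta$ are set to zero. A residual $2\eta$ in $\|\cdot\|_\rho$ is therefore obtained with
$$W=\frac1\eta\sum_{j:\,|U_j|>\eta}m_j|U_j| .$$
The part of the field below the tolerance does not contribute to $W$.

A second consequence concerns matrix games.

**Theorem 6.** *Let $A$ be a real $M\times N$ matrix with entries in $[-1,1]$ and $m$ nonzeros. Assume that each row and column has between $1$ and $s$ nonzeros. For $0<\epsilon\le1$, strategies within $\epsilon$ of optimal for both players of the zero-sum game $A$ can be computed deterministically in*
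$$O\big((m+s^2/\epsilon)\log^4(2m/\epsilon)\big)$$
*operations.*

*Proof.* Let $v=\min_x\max_i(Ax)_i$, where $x$ ranges over probability vectors. The uniform strategies show that $-s/M\le v\le s/N$. Since $m\le s\min(M,N)$, we have $|v|\le s^2/m$. Decreasing $\epsilon$ if necessary, we may assume $\epsilon\le s^2/m$; this accounts for the term $m$ in the cost.

Let $m_j$ be the column counts of $A$. For $|\lambda|\le s^2/m$, consider
$$U\ge0,\qquad \sum_jA_{ij}m_jU_j\le\lambda\ \text{ for all }i,\qquad \sum_jm_jU_j=1 .$$
This system is feasible if $\lambda\ge v$. Its columns have $m_j+1\le2m_j$ nonzeros, so every solution has $\|U\|_E\le2$. The absolute row sums are at most $s^2$ for the inequalities and equal to $m$ for the last equation.

Apply Theorem 5 with $\eta=\epsilon/(8s^2)$, and stop if the cost bound for $W=2/\eta$ is exceeded. If that happens, then $\lambda<v$. Otherwise put $x_j=m_j\widetilde U_j\ge0$ and $z=\sum_jx_j$. Then $|z-1|\le m\eta\le1/8$, and
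$$(Ax)_i\le\lambda+s^2\eta\le\lambda z+2s^2\eta .$$
Thus $x/z$ is a strategy with $\max_i(Ax/z)_i\le\lambda+\epsilon/2$.

Now bisect $[-s^2/m,s^2/m]$, keeping a lower endpoint that is at most $v$ and an upper endpoint at which the computation succeeded. After $O(\log(2m/\epsilon))$ trials the endpoints differ by at most $\epsilon/2$. The strategy at the upper endpoint is then within $\epsilon$ of optimal. For the other player we use $-A^{\mathsf T}$. ∎

For this class, the randomized methods of [9] take $\widetilde O(m+s/\epsilon^2)$ or $\widetilde O(m+\sqrt{ms}/\epsilon)$ operations. For bounded $s$, Theorem 6 has the rate $1/\epsilon$ of the second bound without its factor $\sqrt m$.

## 6. Concluding remarks

Letting computational time depend on the local amplitude gives a solver whose cost is bounded in terms of the total amplitude of the solution. The method remains explicit, uses memory proportional to the matrix, and has the exact discrete solution as a steady state. It needs no sign condition on $\operatorname{Im}H$. Theorems 3 and 4 therefore also cover perfectly matched layers, compact stencils and finite elements.

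The results are operation counts in exact arithmetic. We have not analysed rounding errors or made numerical experiments, and the constants are not optimized. The scheme is sequential as described. The map $S_\eta$ is nonlinear, so it cannot serve as a fixed preconditioner in ordinary GMRES.

The improvement over (2) is a comparison of guaranteed bounds. On a particular matrix, a direct method or the superlinear convergence of a Krylov method may be faster. For extended modes, (4) can be of the same order as (2). It would be useful to know whether local clocks can be combined with deflation, so that localized modes and a few extended ones are both treated cheaply.

## Appendix A. Proof of Proposition 4

Put $B=\{x\in\Omega:|x|<4\ell\}$ and $Q=Nn^2/\delta$, and let $1_B$ denote multiplication by the indicator of $B$. We show that only the block $1_BH^{-1}1_B$ can be much larger than $Q$. This is a lattice counterpart of the estimates away from trapped sets in [8, 10].

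**Lemma 1.** *Let $v$ be supported in $\Omega$. Suppose that $(-\Delta-\omega^2)v=f_1+f_2$ on $\mathbb Z^d$, where $\omega^2\in J$ and $f_2$ is supported in $|x|\le\ell$. Then*
$$\|v\|_1\le C\big(\|1_Bv\|_1+\|f_2\|_1+n\sqrt N\,\|f_1\|_2\big).$$

*Proof.* The symbol $P(\xi)=\sum_k(2-2\cos\xi_k)$ of $-\Delta$ has critical values $0,4,\dots,4d$. Hence $\nabla P\ne0$ on $P^{-1}(J)$. Choose a finite smooth partition of unity $\chi_0+\sum_{\alpha\geq1}\chi_\alpha=1$ on the torus, with nonnegative terms. We require that $\operatorname{supp}\chi_0$ be disjoint from $P^{-1}(J)$, and that there be vectors $\theta_\alpha\ne0$ with
$$|\nabla P-\theta_\alpha|\le|\theta_\alpha|/4\qquad\text{on }\operatorname{supp}\chi_\alpha .$$
Let $v_\alpha$ be the result of applying the Fourier multiplier $\chi_\alpha$ to $v$. We estimate each $v_\alpha$ in $\ell^1(\Omega\setminus B)$.

The multiplier $\chi_0/(P-\omega^2)$ is smooth, so it is bounded on $\ell^1$ and $\ell^2$, uniformly for $\omega^2\in J$. Thus $v_0$ contributes at most $C(\sqrt N\|f_1\|_2+\|f_2\|_1)$.

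For $\alpha\ge1$ put
$$\mathcal K_\tau(z)=(2\pi)^{-d}\int \exp\big(\mathrm i z\cdot\xi+\mathrm i\tau(P(\xi)-\omega^2)\big)\chi_\alpha(\xi)\,d\xi .$$
Differentiating $\mathcal K_\tau*v$ with respect to $\tau$ shows that, for $t$ of either sign,
$$v_\alpha=\mathcal K_t*v-\mathrm i\int_0^t\mathcal K_\tau*f_1\,d\tau-\mathrm i\int_0^t\mathcal K_\tau*f_2\,d\tau .\tag{20}$$
If $|z+\tau\nabla P|$ is at least a fixed positive multiple of $|z|+|\tau|$ on $\operatorname{supp}\chi_\alpha$, integration by parts gives
$$|\mathcal K_\tau(z)|\le C(|z|+|\tau|)^{-d-2}.\tag{21}$$
At a point $x$ we use (20) with $t=C_1n$ if $x\cdot\theta_\alpha\ge0$, and with $t=-C_1n$ otherwise.

For large $C_1$ we have $|t||\nabla P|\ge2|z|$ on $\operatorname{supp}\chi_\alpha$ for all $z\in\Omega-\Omega$. Then (21) applies to the first term of (20), with a constant independent of $C_1$. This term contributes at most $CN(C_1n)^{-d-2}\|v\|_1$. Fix $C_1$ so that these contributions sum to at most $\frac12\|v\|_1$.

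For each sign of $t$, the second term has $\ell^2$ norm at most $C_1n\|f_1\|_2$. It contributes at most $Cn\sqrt N\|f_1\|_2$.

In the third term we have $|x|\ge4\ell$ and $\tau\,x\cdot\theta_\alpha\ge0$, and the source point satisfies $|x'|\le\ell$. Therefore
$$|x-x'+\tau\nabla P|\ge\frac{|x|+|\tau||\theta_\alpha|}{\sqrt2}-\ell-\frac{|\tau||\theta_\alpha|}4\ge\frac{|x|+|\tau||\theta_\alpha|}4 .$$
Since $|x-x'|$ is comparable to $|x|$, (21) bounds this term by $C|x|^{-d-1}\|f_2\|_1$. This is summable in $x$.

Adding the contributions and absorbing $\frac12\|v\|_1$ proves the lemma. ∎

*Nonsingularity.* If $Hu=0$, then $\sum\sigma|u|^2=\operatorname{Im}u^*Hu=0$. So $u$ vanishes on the face $x_1=n$. The equation then shows successively that it vanishes for $x_1=n-1,n-2,\dots$. This argument works for any real value in place of $\omega^2$, and for any larger diagonal damping. Write $G=H^{-1}$.

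*Proof of (14).* Let $\|Hu\|_\infty\le1$, and extend $u$ by zero. Then
$$\sum\sigma|u|^2\le\|u\|_1 .\tag{22}$$
Put $\zeta(x)=\min\{1,(n+1-|x|_\infty)_+/\delta\}$ and $v=\zeta u$. Lemma 1 applies with
$$f_1=\zeta Hu-\mathrm i\zeta\sigma u+[-\Delta,\zeta]u,\qquad f_2=\omega^2(c^{-2}-1)\zeta u .$$
The commutator involves only values of $u$ in the damping layer, with coefficients of size at most $1/\delta$. The difference $u-v$ is also supported in the layer. By (22) and the assumptions on $\sigma$,
$$\|f_1\|_2\le\sqrt N+C\big(\|u\|_1/\delta\big)^{1/2},\qquad \|u-v\|_1\le C\big(N\delta\|u\|_1\big)^{1/2}.$$
Also $\|f_2\|_1\le C\|1_Bu\|_1$. Since $N\delta\le Nn\le Q$, the lemma gives
$$\|u\|_1\le C\Big(\|1_Bu\|_1+Q+\sqrt{Q\|u\|_1}\Big),$$
and hence $\|u\|_1\le C(\|1_Bu\|_1+Q)$.

Apply this to general sources, and then to sources supported in $B$. We obtain
$$\|G\|_{\infty\to1}\le C\big(\|1_BG\|_{\infty\to1}+Q\big),\qquad \|G1_B\|_{\infty\to1}\le C\big(\|1_BG1_B\|_{\infty\to1}+Q\big).$$
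Because $G^{\mathsf T}=G$, the norms $\|1_BG\|_{\infty\to1}$ and $\|G1_B\|_{\infty\to1}$ are equal. With (13) it follows that
$$\Gamma(H)\le C\big(Q+|B|\,\|1_BG1_B\|_2\big).\tag{23}$$
As $|B|\le C\ell^d$, this proves (14).

*Proof of (15).* We use a weak-type bound for dissipative resolvents, of the kind in [1]. Resolvent bounds at most frequencies for the continuous Helmholtz equation are given in [18]. We include a short time-domain proof of the bound needed here.

Regard $c$ as a diagonal matrix, and put $\lambda=\omega^2$ and $A=c(-\Delta+\mathrm i\sigma)c$. Then $G=c(A-\lambda)^{-1}c$. For $t>0$ define
$$A_t=A+\mathrm it^{-1}1_B,\qquad \mathcal M=1_B(A-\lambda)^{-1}1_B,\qquad \mathcal M_t=1_B(A_t-\lambda)^{-1}1_B .$$
A function $z(\tau)=\exp(\mathrm i\tau A_t)z(0)$ satisfies $\frac d{d\tau}\|z\|_2^2\le-2t^{-1}\|1_Bz\|_2^2$. Hence
$$\int_0^\infty\|1_Bz\|_2^2\,d\tau\le\frac t2\|z(0)\|_2^2 .$$
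By the nonsingularity argument $A_t$ has no real eigenvalues, so
$$(A_t-\lambda)^{-1}=-\mathrm i\int_0^\infty\exp\big(\mathrm i\tau(A_t-\lambda)\big)\,d\tau .$$
Apply Plancherel's theorem and sum over the coordinate vectors $z(0)$ in $B$. For the Frobenius norm this gives
$$\int_{\mathbb R}\|\mathcal M_t\|_{\rm F}^2\,d\lambda\le\pi t|B| .$$
Thus $\|\mathcal M_t\|_2\le t/2$ outside a set of $\lambda$ of measure at most $4\pi|B|/t$. Off that set, the resolvent identity $\mathcal M=\mathcal M_t+\mathrm it^{-1}\mathcal M_t\mathcal M$ implies $\|\mathcal M\|_2\le t$.

Taking $t=4\pi|B|/\gamma$, we find $\|1_BG1_B\|_2\le4\pi c_1^2|B|/\gamma$ outside a set of measure at most $\gamma$. Inserting this in (23) proves (15). ∎
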